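\documentclass[a4paper,UKenglish,thm-restate]{lipics-v2021}

\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\veca}{\mathbf{a}}
\newcommand{\vecb}{\mathbf{b}}
\newcommand{\vecc}{\mathbf{c}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\deb}{\text{de}}
\newcommand{\cre}{\text{cr}}
\newcommand{\lo}{A_{\text{lo}}}
\newcommand{\hi}{A_{\text{hi}}}
\newcommand{\OPT}{\text{OPT}}
\newcommand{\knapsack}{\textsc{Knapsack}}
\newcommand{\myparagraph}[1]{\medskip \noindent \textbf{\sffamily #1.}$\;$ }

\title{A Short Proof of the Bicriteria FPTAS for Claims Trading}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Approximation algorithms analysis}
\keywords{Claims trading, clearing, fixed points, approximation schemes}
\nolinenumbers
\hideLIPIcs

\begin{document}

\maketitle

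\begin{abstract}
A distressed bank $v$ can raise cash by selling some of its claims to another bank $w$. Such a trade is \emph{creditor-positive} if, once the network has cleared, $v$ has gained and $w$ has not lost. Hoefer, Ventre and Wilhelmi gave a bicriteria FPTAS for the best creditor-positive trade in Eisenberg--Noe networks with monotone payment functions, maximal clearing and an efficient clearing oracle. The price may exceed the face value of the claims by a factor of $1+\varepsilon$, and the assets of $v$ may fall short of the optimum by $\delta$. Their analysis depends on the structure theory of debt swaps.

We give a short, self-contained proof of this theorem. In place of the theory of debt swaps we use one accounting identity: the total surplus of all banks is non-increasing in their funds, and no trade changes it. The only other ingredients are the Knaster--Tarski theorem and the textbook FPTAS for \knapsack. We also show that the loss $\delta$ can be avoided, provided that the oracle returns exact fractions and applies to networks with one additional edge-ranking bank.
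\end{abstract}

\section{Introduction}

A bank whose debtors are in default holds claims that will be paid only in part. If it sells them for more than they yield, it can pay more to its own creditors. The buyer does not have to lose from this deal, because the additional payments may travel through the financial network and come back to it. In this case the distressed bank is helped without any outside money.

Hoefer, Ventre and Wilhelmi~\cite{HVW} formalized these \emph{claims trades}. They asked which claims a creditor $v$ should sell to a buyer $w$, and at what price, in order to maximize the assets of $v$ without harming $w$. They proved that the problem is weakly \textsf{NP}-hard, and their main theorem is a bicriteria FPTAS~\cite[Theorem~19]{HVW}. The algorithm searches over target values for the assets of $v$ and solves a \knapsack\ instance for each target. The difficult part is to show that every target below the optimum passes this test. In this paper we derive that fact directly from the definition of clearing.

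\myparagraph{Related Work}
The network model is due to Eisenberg and Noe~\cite{EN}. For proportional payments, Papp and Wattenhofer~\cite{PW} showed that two banks cannot both gain from a \emph{debt swap}, an exchange of two claims of equal face value. Froese, Hoefer and Wilhelmi~\cite[Theorem~3.7]{FHW} extended this to monotone payments. Both proofs cut the network open into sources and sinks and trace additional money through it, until they contradict the maximality of the clearing state.

The proof in~\cite{HVW} builds on this work. One auxiliary network turns a trade of many claims into a trade of a single claim, and a second one turns that into a debt swap. The theorem of~\cite{FHW} then shows that $v$ and $w$ cannot both gain. This is combined with non-expansivity of clearing~\cite[Lemma~3.2]{FHW} in a case analysis that compares different targets~\cite[Lemma~12]{HVW}. The result is translated back to sets of claims, and a rounding argument finishes the proof.

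Later papers treat fractional trades under proportional payments~\cite{HHW} and single trades under minimal clearing~\cite{BHH}. For the fact that $v$ and $w$ cannot both gain under maximal clearing, both refer to the reduction to debt swaps. We know of no other proof of the bicriteria FPTAS.

\myparagraph{Contribution}
We reprove the theorem of~\cite{HVW} for all monotone payment functions with an efficient clearing oracle (Theorem~\ref{thm:main}). The outline of the algorithm is theirs, namely the split network, the \knapsack\ instance and the binary search. Our contribution is the analysis.

We assign arbitrary funds to the banks and consider the \emph{surplus} of each bank, the amount by which its resulting assets exceed its funds. A trade of any number of claims just moves surplus between $v$ and $w$. Moreover, the total surplus is non-negative at every point below a clearing vector. The identity behind this is the conservation of equity, which Eisenberg and Noe~\cite{EN} used to compare the clearing states of one network. We apply it to vectors that do not clear, and to the networks before and after the trade at once. It gives a one-paragraph proof that $v$ and $w$ cannot both gain (Proposition~\ref{prop:positive}), and a second paragraph handles all targets (Lemma~\ref{lem:conditions}). The reductions to single trades and to debt swaps, non-expansivity and the case analysis are no longer needed, and the \knapsack\ FPTAS is used without modification.

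There are two small additions. The search in~\cite{HVW} starts at a gain of $\delta$, so it need not return a trade when the optimal gain is smaller. We cover this case too. We also remove the loss $\delta$ (Corollary~\ref{cor:exact}), which \cite[Corollary~20]{HVW} does for edge-ranking payments. Both additions use that the oracle returns exact fractions and applies to networks with one additional edge-ranking bank. Their proofs are in Appendix~\ref{app:proofs}, together with the standard rounding argument for \knapsack.

\section{Model and Preliminaries}
\label{sec:pre}

We use the model of~\cite{HVW}. A financial network $\calF$ consists of a set $V$ of banks and a set $E$ of directed edges, called claims. Parallel edges are allowed and loops are not. Edge $e$ leads from its debtor $\deb(e)$ to its creditor $\cre(e)$ and has a positive integer liability $\ell_e$. Bank $u$ has integer external assets $a^x_u \ge 0$, incoming edges $E^-(u)$ and outgoing edges $E^+(u)$. For $C \subseteq E$ we write $\ell(C) = \sum_{e \in C} \ell_e$, and likewise for other quantities indexed by edges. Let $L_u = \ell(E^+(u))$.

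A bank $u$ with funds $b_u \ge 0$ pays $f_e(b_u) \in [0,\ell_e]$ on each $e \in E^+(u)$. The \emph{payment functions} $f_e$ are monotone (non-decreasing) and satisfy $\sum_{e \in E^+(u)} f_e(b_u) = \min\{b_u, L_u\}$. For instance, an \emph{edge-ranking} bank fills its outgoing edges one at a time in a fixed order.

\myparagraph{Clearing States}
For a vector of funds $\vecb \in \R_{\ge 0}^V$, define the resulting assets and the \emph{surplus} of bank $u$ by
\[
  \Phi_u(\vecb) = a^x_u + \sum_{e \in E^-(u)} f_e(b_{\deb(e)})
  \qquad\text{and}\qquad
  s_u(\vecb) = \Phi_u(\vecb) - b_u \;.
\]
Vectors are compared coordinate-wise. The Knaster--Tarski theorem~\cite{Tarski} says that a monotone map $\Psi$ from a box $[\mathbf{0},\vecc]$ to itself has a greatest fixed point, and that this point dominates every $\vecb$ in the box with $\vecb \le \Psi(\vecb)$. The map $\Phi$ is monotone and bounded. Hence it has a greatest fixed point $\veca$, the \emph{clearing vector}, and $\vecb \le \Phi(\vecb)$ implies $\vecb \le \veca$. The entry $a_u$ gives the \emph{total assets} of $u$, and the payments $f_e(a_{\deb(e)})$ form the \emph{clearing state}.

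As in~\cite{HVW}, an \emph{efficient clearing oracle} is a polynomial-time algorithm that maps a network to its clearing state, and it may be applied to auxiliary networks with non-negative rational data. Numbers are represented as exact fractions in binary. Remark~\ref{rem:oracle} specifies which networks the oracle has to accept.

\myparagraph{Claims Trades}
Fix a creditor $v$ and a buyer $w \neq v$, and let $T = E^-(v) \setminus E^+(w)$. A \emph{multi-trade of incoming edges}, or \emph{trade} for short, is a pair $(C,\rho)$ with $C \subseteq T$ and $0 \le \rho \le a^x_w$. It makes $w$ the creditor of all edges in $C$ and moves the \emph{return} $\rho$ from the external assets of $w$ to those of $v$. Primes, as in $\calF'$, $\Phi'$, $s'$ and $\veca'$, refer to the network after the trade. The trade is
\begin{itemize}
  \item \emph{exact} if $\rho \le \ell(C)$,
  \item \emph{$\varepsilon$-approximate} if $0 < \rho \le (1+\varepsilon)\,\ell(C)$,
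  \item \emph{creditor-positive} if $a'_v > a_v$ and $a'_w \ge a_w$.
\end{itemize}
In~\cite{HVW} the return is written as $\sum_{e \in C} \alpha_e \ell_e$, with \emph{haircut rates} $\alpha_e$ in $[0,1]$ or in $[0,1+\varepsilon]$, respectively. This is equivalent, since we can take $\alpha_e = \rho/\ell(C)$.

If an exact creditor-positive trade exists, let $A^*$ be the maximum of $a'_v$ over all such trades. (Lemma~\ref{lem:precision} confirms that it is attained.) A trade is \emph{$\delta$-optimal} if $a'_v \ge A^* - \delta$.

\begin{example}
Let $v$ hold claims $e_1$ and $e_2$ with liabilities $4$ and $3$, whose debtors can pay only $1$ and $2$. Suppose that $v$ has no external assets and owes $7$ to $w$, and that $a^x_w = 5$. Then $a_v = 3$ and $a_w = 8$. The trade $(\{e_1\},4)$ gives $a'_v = 4+2 = 6$ and $a'_w = (5-4)+1+6 = 8$, so it is creditor-positive. An exact trade of $e_2$ alone leaves $v$ with at most $4$, and a trade of both claims with at most $5$. Hence $A^* = 6$.
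\end{example}

\myparagraph{Properties of Claims Trades}
For fixed funds $\vecb$, a trade $(C,\rho)$ changes the surplus of $v$ and $w$ only:
\begin{equation}\label{eq:shift}
  s'_v(\vecb) = s_v(\vecb) + \tau, \qquad
  s'_w(\vecb) = s_w(\vecb) - \tau, \qquad
  \text{where } \tau = \rho - \sum_{e \in C} f_e(b_{\deb(e)}) \;.
\end{equation}
So the \emph{total surplus} $S(\vecb) = \sum_{u \in V} s_u(\vecb)$ is the same function before and after the trade. Every payment made is also received, and therefore
\begin{equation}\label{eq:total}
  S(\vecb) = \sum_{u \in V} \bigl(a^x_u + \min\{b_u,L_u\} - b_u\bigr)
           = \sum_{u \in V} a^x_u - \sum_{u \in V} \max\{b_u - L_u, 0\} \;.
\end{equation}

\begin{lemma}\label{lem:compare}
Let $\veca$ be the clearing vector of any network with monotone payment functions, and let $\vecb \in \R_{\ge 0}^V$.
\begin{enumerate}[(a)]
  \item If every bank $u$ satisfies $b_u \le a_u$ or $s_u(\vecb) \ge 0$, then $\vecb \le \veca$.
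  \item If $\vecb \le \veca$, then $S(\vecb) \ge 0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $\vecc$ be the coordinate-wise maximum of $\veca$ and $\vecb$. If $b_u \le a_u$, then $c_u = \Phi_u(\veca) \le \Phi_u(\vecc)$. Otherwise $c_u = b_u \le \Phi_u(\vecb) \le \Phi_u(\vecc)$. Thus $\vecc \le \Phi(\vecc)$, which gives $\vecb \le \vecc \le \veca$. For (b), $S$ is non-increasing by~\eqref{eq:total}, and $S(\veca) = 0$.
\end{proof}

The next statement is \cite[Proposition~3]{HVW}, where it is deduced from the theorem on debt swaps.

\begin{proposition}\label{prop:positive}
With monotone payment functions, every trade satisfies $a'_v \le a_v$ or $a'_w \le a_w$. In particular, every creditor-positive trade has $a'_w = a_w$.
\end{proposition}
\begin{proof}
We evaluate the old surpluses at the new clearing vector. By~\eqref{eq:shift}, $s_v(\veca') = -s_w(\veca')$, and $s_u(\veca') = 0$ for all other banks. So there is a bank $y \in \{v,w\}$ such that $\Phi_u(\veca') \le a'_u$ for all $u \neq y$. Replace the coordinate $\Phi_y$ of $\Phi$ by the constant $a'_y$. The resulting monotone map sends $[\mathbf{0},\veca']$ to itself and thus has a fixed point $\vecb \le \veca'$. It satisfies $b_y = a'_y$, and $s_u(\vecb) = 0$ for all $u \neq y$. Then $s_y(\vecb) = S(\vecb) \ge 0$, by Lemma~\ref{lem:compare}(b) applied to $\calF'$. Hence $\vecb \le \Phi(\vecb)$, so $\vecb \le \veca$ and $a'_y = b_y \le a_y$.
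\end{proof}

The proof does not use the formula for $\tau$. It therefore applies to debt swaps as well and reproves \cite[Theorem~3.7]{FHW}.

\section{Multi-Trades of Incoming Edges}
\label{sec:main}

Fix a target $A > a_v$ for the assets of $v$. The \emph{split network} of~\cite{HVW} arises from $\calF$ by moving the outgoing edges of $v$ and of $w$, with their payment functions, to two new banks. These have no incoming edges, and their external assets are $A$ and $a_w$, respectively. For $u \in V \setminus \{v,w\}$, let $b_u$ be the total assets of $u$ in this network. Together with $b_v = A$ and $b_w = a_w$ this gives a vector $\vecb$ that satisfies, in $\calF$,
\[
  s_u(\vecb) = 0 \qquad \text{for all } u \in V \setminus \{v,w\} \;.
\]
Let $q_e = f_e(b_{\deb(e)})$ be the payment on edge $e$, and let $d = -s_v(\vecb)$ be the \emph{deficit} of $v$. One oracle call yields all $q_e$, and hence $d$ and $S(\vecb)$. We have $d > 0$, since otherwise Lemma~\ref{lem:compare}(a) would give $A = b_v \le a_v$.

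\myparagraph{Necessary and Sufficient Conditions}
After selling $C$, bank $v$ has to cover its deficit and the payments it gave away. The natural return is therefore $d + q(C)$.

\begin{lemma}\label{lem:conditions}
Let $A > a_v$, and let $(C,\rho)$ be a trade.
\begin{enumerate}[(a)]
  \item If $S(\vecb) \ge 0$ and $\rho = d + q(C)$, then the trade is creditor-positive and $a'_v \ge A$.
  \item If the trade is creditor-positive and $a'_v \ge A$, then $S(\vecb) \ge 0$ and $\rho \ge d + q(C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:shift}, we have $s'_u(\vecb) = 0$ for all $u \notin \{v,w\}$, and
\[
  s'_v(\vecb) = \rho - q(C) - d, \qquad s'_v(\vecb) + s'_w(\vecb) = S(\vecb) \;.
\]
In (a), all these surpluses are non-negative. Hence $\vecb \le \veca'$, so $a'_v \ge A$ and $a'_w \ge a_w$.

In (b), we have $b_v \le a'_v$, and $b_w = a'_w$ by Proposition~\ref{prop:positive}. Lemma~\ref{lem:compare}, applied to $\calF'$, gives $\vecb \le \veca'$ and $S(\vecb) \ge 0$. By monotonicity $\Phi'_w(\vecb) \le \Phi'_w(\veca') = b_w$, that is, $s'_w(\vecb) \le 0$. It follows that $s'_v(\vecb) \ge 0$, as claimed.
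\end{proof}

\myparagraph{Testing a Target}
We use the FPTAS for \knapsack~\cite{IK} in the following form (see Appendix~\ref{app:proofs}). It takes items with non-negative rational weights and values, a capacity that is non-negative, and $\varepsilon > 0$. In time polynomial in the input size and $1/\varepsilon$, it finds a set that respects the capacity and has at least $1/(1+\varepsilon)$ times the optimal value. The test for target $A$ is as follows.
\begin{enumerate}
  \item Reject if $S(\vecb) < 0$ or $d > a^x_w$.
  \item Run the FPTAS on the items $e \in T$, with weights $q_e$, values $\ell_e - q_e$ and capacity $a^x_w - d$. Let $C$ be its output, and let $\rho = d + q(C)$.
  \item If $\rho \le (1+\varepsilon)\,\ell(C)$, accept and return $(C,\rho)$. Otherwise reject.
\end{enumerate}

\begin{lemma}\label{lem:test}
If the test accepts $A > a_v$, it returns an $\varepsilon$-approximate creditor-positive trade with $a'_v \ge A$. If an exact creditor-positive trade exists, the test accepts every $A \in (a_v, A^*]$.
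\end{lemma}
\begin{proof}
The capacity constraint and $d > 0$ ensure $0 < \rho \le a^x_w$. So the first claim follows from Lemma~\ref{lem:conditions}(a).

For the second claim, apply Lemma~\ref{lem:conditions}(b) to an optimal exact trade $(C^*,\rho^*)$. We get $S(\vecb) \ge 0$ and $d + q(C^*) \le \rho^* \le \min\{a^x_w, \ell(C^*)\}$. Thus step~1 does not reject, and $C^*$ is a feasible \knapsack\ solution of value at least $d$. Consequently
\[
  \rho = d + q(C) \le (1+\varepsilon)\bigl(\ell(C) - q(C)\bigr) + q(C) \le (1+\varepsilon)\,\ell(C) \;. \qedhere
\]
\end{proof}

\myparagraph{Bicriteria FPTAS}
It remains to search for $A^*$. The bound in the next lemma matters for the theorem only in the boundary case $A^* - a_v < \delta$. It holds because $A^*$ can be read off the clearing state of a network of polynomial size.

\begin{restatable}{lemma}{lemprecision}\label{lem:precision}
If an exact creditor-positive trade exists, then the maximum $A^*$ is attained. Given an efficient clearing oracle, $a_v$ and $A^*$ are fractions with denominators at most $Q = 2^{\pi(|\calF|)}$. Here $|\calF|$ is the size of $\calF$, and the polynomial $\pi$ depends only on the oracle. In particular, $A^* - a_v \ge Q^{-2}$.
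\end{restatable}

\begin{theorem}\label{thm:main}
Let $\calF$ have monotone payment functions and an efficient clearing oracle, and suppose that creditor $v$ and buyer $w$ admit an exact creditor-positive trade. For all $\varepsilon,\delta > 0$, one can find a creditor-positive trade that is $\varepsilon$-approximate and $\delta$-optimal, in time polynomial in $|\calF|$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
Start with $\lo = a_v$ and $\hi = M$, where $M = a^x_v + a^x_w + \ell(E^-(v)) + 1 > A^*$. In each round, test the midpoint of $[\lo,\hi]$. If it is accepted, it becomes $\lo$, and otherwise it becomes $\hi$. Stop as soon as $\hi - \lo \le \delta$ and $\lo > a_v$, and output the trade returned for $\lo$.

By Lemma~\ref{lem:test}, $\hi > A^*$ holds throughout, and the output is an $\varepsilon$-approximate creditor-positive trade with $a'_v \ge \lo \ge \hi - \delta > A^* - \delta$.

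Let $\gamma = \min\{\delta, A^* - a_v\}$. After $\lceil \log_2(M/\gamma) \rceil$ rounds we have $\hi - \lo \le \gamma$ and thus $\lo > A^* - \gamma \ge a_v$, so the search has stopped. This number of rounds is polynomial, by Lemma~\ref{lem:precision} if $\gamma < \delta$. Hence all targets have polynomial encoding length. Each round takes one oracle call and at most one run of the \knapsack\ FPTAS.
\end{proof}

\begin{remark}\label{rem:oracle}
The algorithm calls the oracle only on $\calF$ and on split networks, exactly as in~\cite{HVW}. The bound $Q$ in Lemma~\ref{lem:precision} also uses that the oracle applies to a rewired copy of $\calF$ with one additional edge-ranking bank. If the oracle is restricted to $\calF$ and split networks, stop as soon as $\hi - \lo \le \delta$. The search then either outputs a trade as in Theorem~\ref{thm:main}, or it certifies $A^* < a_v + \delta$, so that not trading is already $\delta$-optimal. This is the same guarantee that the search in~\cite{HVW} provides.
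\end{remark}

\myparagraph{Optimal Assets}
Lemma~\ref{lem:precision} also allows us to round the outcome of the search.

\begin{restatable}{corollary}{corexact}\label{cor:exact}
Under the assumptions of Theorem~\ref{thm:main}, with an oracle that accepts the additional edge-ranking bank, one can find a creditor-positive $\varepsilon$-approximate trade with $a'_v \ge A^*$ in time polynomial in $|\calF|$ and $1/\varepsilon$.
\end{restatable}

Such an oracle exists for explicitly given monotone piecewise-linear payment functions with rational data~\cite{BHH} (parallel edges can be subdivided). In particular, the corollary covers proportional payments.

\appendix

\section{Missing Proofs}
\label{app:proofs}

\lemprecision*

\begin{proof}
We use a variant of the return network of~\cite[Section~3]{HVW}. Fix a set $C$ that occurs in some exact creditor-positive trade, and let $R = \min\{a^x_w, \ell(C)\}$. Add to $\calF$ an edge-ranking bank $h$, which takes over the external assets of $w$ and becomes the creditor of all edges in $E^-(w) \cup C$. It first pays a debt of $a_w$ to $w$, and then a debt of $R$ to $v$. Let $\vecz$ be the clearing vector of this network.

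Consider any exact creditor-positive trade $(C,\rho)$. It has $a'_w = a_w$ by Proposition~\ref{prop:positive}. So if the original banks have funds $\veca'$, then $h$ has assets $a_w + \rho$, of which it pays $a_w$ to $w$ and $\rho \le R$ to $v$. This is a fixed point of the new network. Hence $z_v \ge a'_v > a_v$ and $z_h \ge a_w$, and the latter implies $z_w = a_w$.

Conversely, let $\hat\rho = \min\{z_h - a_w, R\}$ be the payment from $h$ to $v$ under $\vecz$. After the exact trade $(C,\hat\rho)$, the restriction of $\vecz$ to $V$ has surplus $z_h - \hat\rho - a_w \ge 0$ at $w$ and surplus $0$ elsewhere. It therefore lies below the clearing vector. So $(C,\hat\rho)$ is creditor-positive and gives $v$ at least $z_v$.

Thus $z_v$ is the maximum for the set $C$, and $A^* = z_v$ for the best of the finitely many sets. The numbers $a_v$, $a_w$ and then $z_v$ are sums of external assets and of payments that the oracle outputs on networks of polynomial size. Their encoding length is therefore polynomial.
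\end{proof}

\corexact*

\begin{proof}
Run the search of Theorem~\ref{thm:main} with $\delta = 1/(2Q^2)$. At most one fraction with denominator at most $Q$ has distance less than $\delta$ from the final value $\lo$. If there is one, the continued fraction method finds it in polynomial time~\cite[Section~6.1]{Schrijver}. If this fraction exceeds $\lo$ and the test accepts it, output the trade returned for it. Otherwise output the trade returned for $\lo$.

In both cases $a'_v \ge \lo$, which suffices if $A^* \le \lo$. If not, then $\lo < A^* < \hi \le \lo + \delta$. By Lemma~\ref{lem:precision} the fraction is $A^*$, and by Lemma~\ref{lem:test} the test accepts it and returns a trade with $a'_v \ge A^*$.
\end{proof}

\myparagraph{The FPTAS for Knapsack}
We recall the standard argument, which goes back to~\cite{IK}. Discard all items that exceed the capacity. If no item of positive value remains, return the empty set. Otherwise let $m$ be the number of remaining items and $r \le \OPT$ their largest value. Round all values down to multiples of $\kappa = \varepsilon r/((1+\varepsilon)m)$. Every set now has a value $j\kappa$ for an integer $0 \le j \le m^2(1+1/\varepsilon)$. For each $j$ and each $i \le m$, dynamic programming finds a lightest subset of the first $i$ items with rounded value $j\kappa$, if one exists. Among these sets, return one of largest rounded value that respects the capacity. Its true value is at least $\OPT - m\kappa \ge \OPT/(1+\varepsilon)$.

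\end{document}
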